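# Three Agents Suffice: Smooth Rates for Semi-decentralized Equilibrium Seeking in Nonsmooth Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized aggregative equilibria of monotone games whose costs are only Lipschitz continuous, with a nonsmooth part that may depend on the aggregate. First, we prove that with three or more agents the pseudo-subdifferential is automatically hypomonotone on the extended space in which the aggregate is a free variable. The estimate is false for two agents. Then, we deduce that proximal responses with fixed step size solve these games at rates previously associated with smooth games. Under strong monotonicity, the semi-decentralized Douglas–Rachford algorithm converges, linearly if there are no coupling constraints. Under mere monotonicity, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ communication rounds suffice, against $O(\varepsilon^{-2})$ for subgradient methods. These bounds depend neither on the population size nor on the dimension. Finally, for globally strongly monotone games, we find up to a constant factor the population size above which the proximal term can be dropped.

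## I. Introduction

### Aggregative games and semi-decentralized coordination

In an average aggregative game, each agent pays a cost $f_i(x_i,\sigma)$ that depends on its own strategy $x_i$ and on the population average $\sigma$. Vehicle charging, demand response and route choice are standard examples [2], [3]. The populations are large, so one looks for semi-decentralized algorithms: a coordinator broadcasts a few signals, the agents solve local problems, and only averages travel back.

Belgioioso and Grammatico [1] asked for an efficient algorithm of this type for general monotone aggregative games. In particular, they wanted fixed step sizes and no requirement that the non-differentiable part of the cost be separable.

### Review of the available convergence guarantees

The Douglas–Rachford (DR) algorithm of [1] treats $\sigma$ as an independent variable. Its analysis assumes monotonicity on the resulting extended space, and [1] asks for a condition on the original game instead. The assumption in fact excludes all interaction through the costs (Remark 1).

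Later fixed-step methods assume some smoothness of the coupling:

- The algorithms in [2] need a separable nonsmooth term plus a term with Lipschitz gradient.
- The extended-space analyses in [4], [5] need a Lipschitz pseudo-gradient. The proximal method in [6] allows nonsmooth costs, but postulates a restricted monotonicity property on the extended space.
- Fixed-step extragradient methods for equilibrium problems need mixed differences of the costs to be bounded by squared increments [7].

Without such hypotheses, the dimension-free guarantee is that of subgradient methods, namely $O(\varepsilon^{-2})$ iterations [8]. Their rate remains sublinear under strong monotonicity. The proximal-point method [9] does not avoid this, since each of its steps is again a nonsmooth coupled game. Cutting-plane methods have iteration counts that grow with the dimension.

### Why three agents?

In an aggregative game, any agent can reproduce the effect of any other on the average. Suppose that we want to know how the subgradients of a first agent react to $\sigma$. A second agent can produce the change in $\sigma$, and monotonicity bounds the reaction of the first in terms of that of the second. The second cost is equally nonsmooth, so nothing seems to be gained.

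However, a third agent can offset any displacement of the second. We may therefore average the monotonicity inequality over the position of the second agent. This turns its subgradients into cost values, which are Lipschitz continuous.

### Contribution of this paper

We assume only that the costs are convex in the local variable and Lipschitz, and that the game is monotone on a neighborhood of the local constraint sets.

1. With $N\ge3$ agents, the assumption of [1] always holds near consistent forecasts, up to a quadratic term with an explicit constant (Theorem 1).
2. Under strong monotonicity, the algorithm of [1] converges with fixed step sizes, linearly in the absence of coupling constraints (Theorem 2).
3. Under mere monotonicity, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds of proximal responses suffice (Theorem 3). This is optimal up to the logarithm, already for bilinear costs.

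We then consider globally strongly monotone games with strongly convex costs and condition number $\kappa$. Exact optimal responses converge if $N\ge14\kappa$ (Theorem 4), and can fail if $N$ is a small multiple of $\kappa$ (Proposition 2). Earlier convergence results for optimal responses use additional structure, such as quadratic costs [10] or bilinear interactions [11]. In general strongly monotone games, best-response dynamics can cycle [11].

The algorithmic templates are known, and are credited where they appear. To our knowledge, it is new that the regularity they require follows from monotonicity. A loosely related fact in mean-field games is that displacement monotonicity forces convexity in the individual state [12].

### Basic notation

$\|\cdot\|$ is the Euclidean norm. For $x=\operatorname{col}(x_1,\dots,x_N)$ and $y$ in $\mathbb R^{nN}$, we set
$$
\langle x,y\rangle:=\frac1N\sum_i x_i^\top y_i,\qquad |x|^2:=\langle x,x\rangle,\qquad Mx:=\frac1N\sum_i x_i .
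$$
Thus $\|Mx\|\le|x|$. The projection onto the nonnegative orthant is $[\cdot]_+$. The letters $C,c$ denote positive absolute constants.

### Operator theoretic definitions

$\mathrm N_S$ is the normal cone of $S$, and $\partial$ is the convex subdifferential. A set-valued mapping $\mathcal F$ is $\eta$-strongly monotone if $\langle g-h,x-y\rangle\ge\eta|x-y|^2$ for all $g\in\mathcal F(x)$ and $h\in\mathcal F(y)$. It is monotone if this holds with $\eta=0$, and hypomonotone if it holds with some $\eta<0$.

## II. Generalized aggregative games

### A. Mathematical formulation

Agent $i\in\{1,\dots,N\}$ selects $x_i\in\Omega_i\subset\mathbb R^n$ and pays $f_i(x_i,Mx)$. With $\Omega:=\prod_i\Omega_i$, the collective feasible set is
$$
\mathcal X:=\{x\in\Omega\mid q(x)\le0\},\qquad q(x):=\frac1N\sum_i(A_ix_i-b_i)\in\mathbb R^m .
$$
We write $\mathcal A$ for the linear part of $q$. Its adjoint is $\mathcal A^*\lambda=\operatorname{col}(A_i^\top\lambda)$. Let $a>0$ bound all the norms $\|A_i\|$, so that $\|\mathcal Ax\|\le a|x|$.

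**Standing Assumption 1** (Constraints). Each $\Omega_i$ is nonempty, compact and convex, with diameter at most $D$. Slater's condition holds for $\mathcal X$. □

Fix $\rho>0$. Let $\Omega_i^\rho$ be the open $\rho$-neighborhood of $\Omega_i$, let $\Omega^\rho:=\prod_i\Omega_i^\rho$, and let $\Sigma$ be a closed convex set containing $M\Omega^\rho$.

**Standing Assumption 2** (Lipschitz costs). Each $f_i:\Omega_i^\rho\times\Sigma\to\mathbb R$ is convex in its first argument, and
$$
|f_i(z,\sigma)-f_i(z',\sigma')|\le L\,(\|z-z'\|+\|\sigma-\sigma'\|).\qquad\square
$$

### B. Variational equilibria and pseudo-subdifferentials

We call $\sigma$ a *forecast* when it need not equal $Mx$. Following [1], define
$$
F_{\rm e}(x,\sigma):=\prod_i\partial_{x_i}f_i(x_i,\sigma),\qquad F_{\rm a}(x):=F_{\rm e}(x,Mx).
$$
Both mappings have closed graph and nonempty compact convex values, with blocks of norm at most $L$. Moreover, $F_{\rm e}(\cdot,\sigma)$ is the subdifferential, for $\langle\cdot,\cdot\rangle$, of
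$$
\varphi(x,\sigma):=\frac1N\sum_if_i(x_i,\sigma).
$$

**Standing Assumption 3** (Monotonicity). $N\ge3$, and $F_{\rm a}$ is monotone on $\Omega^\rho$. □

**Definition 1.** A point $x^*\in\mathcal X$ is a *variational generalized aggregative equilibrium* (v-GAE) if some $g^*\in F_{\rm a}(x^*)$ satisfies $\langle g^*,z-x^*\rangle\ge0$ for all $z\in\mathcal X$. □

Equivalently, $x^*$ is a feasible zero of
$$
\operatorname{gap}(x):=\max_{z\in\mathcal X}\ \big[\varphi(x,Mx)-\varphi(z,Mx)\big].
$$
A v-GAE exists by Kakutani's theorem. By Assumption 2, it is a generalized $\varepsilon$-Nash equilibrium with $\varepsilon=LD/N$. By Slater's condition, the v-GAE are the first components of the zeros $(x^*,\lambda^*)$ of the monotone mapping
$$
\mathcal T_{\rm a}(x,\lambda):=\big(F_{\rm a}(x)+\mathrm N_\Omega(x)+\mathcal A^*\lambda,\ \ \mathrm N_{\mathbb R^m_{\ge0}}(\lambda)-q(x)\big).
$$

## III. From monotonicity to extended hypomonotonicity

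Throughout, let
$$
\ell:=144\,L/\rho .
$$
This constant will play the role of the missing Lipschitz constant of the pseudo-gradient.

**Theorem 1.** Let $x,x'\in\Omega$, and let $\|\sigma-Mx\|\le\rho/12$ and $\|\sigma'-Mx'\|\le\rho/12$. Then, for all $g\in F_{\rm e}(x,\sigma)$ and $g'\in F_{\rm e}(x',\sigma')$,
$$
\langle g'-g,x'-x\rangle\ \ge\ -\ell\,\big(|x'-x|^2+\|\sigma'-\sigma\|^2\big).\tag{1}
$$
□

**Remark 1.** The extended monotonicity assumed in [1] is (1) with $\ell=0$, on the whole space. It makes the union of the graphs of $F_{\rm e}(\cdot,\sigma)$ and $F_{\rm e}(\cdot,\sigma')$ monotone. Both are maximally monotone, so they coincide, and no agent reacts to the aggregate. See [6] for a related discussion in networked games. The quadratic term in (1) is therefore necessary. □

From now on, $\eta\in[0,\ell]$ is a strong monotonicity constant of $F_{\rm a}$ on $\Omega$. If $\eta>0$, we set $\kappa:=\ell/\eta$. The next statement bounds the loss of monotonicity caused by a wrong forecast.

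**Corollary 1.** Let $x,y\in\Omega$, $\sigma\in\Sigma$, $g\in F_{\rm e}(x,\sigma)$ and $h\in F_{\rm a}(y)$. For all $t\in(0,1]$,
$$
\langle g-h,x-y\rangle\ge(\eta-4t\ell)\,|x-y|^2-\frac{2\ell}{t}\|\sigma-Mx\|^2.\tag{2}
$$
In particular, if $\eta>0$,
$$
\langle g-h,x-y\rangle\ge\frac\eta2|x-y|^2-16\kappa\ell\,\|\sigma-Mx\|^2.\tag{3}
$$
□

## IV. Semi-decentralized equilibrium seeking with fixed step sizes

### A. Strongly monotone games

Algorithm 1 is the algorithm of [1], with $\mu$, $\alpha$ and $\beta$ rescaled by the population size. If a forecast falls outside $\Sigma$, we read $f_i(\cdot,\sigma)$ as $f_i(\cdot,\operatorname{proj}_\Sigma\sigma)$.

> **Algorithm 1: Semi-decentralized Douglas–Rachford**
>
> **Initialization:** $x^0\in\Omega$, $\sigma^0=Mx^0$, $\mu^0=0$, $\lambda^0\ge0$.
>
> **Iterate:**
>
> 1. Local update:
> $$x_i^{k+1}=\operatorname*{argmin}_{z\in\Omega_i}\ f_i(z,\sigma^k)+(A_i^\top\lambda^k-\mu^k)^\top z+\tfrac1{2\gamma_i}\|z-x_i^k\|^2_{I+A_i^\top A_i}.$$
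> 2. Central update:
> $$\begin{aligned}\lambda^{k+1}&=\big[\lambda^k+\delta\,(2q(x^{k+1})-q(x^k))\big]_+,\\ \mu^{k+1}&=\mu^k-\beta\big(M(2x^{k+1}-x^k)-\sigma^k+\alpha\mu^k\big),\\ \sigma^{k+1}&=\sigma^k-\alpha\mu^{k+1}.\end{aligned}$$

**Theorem 2.** Let $\eta>0$, let all step sizes be positive, and set $\hat\gamma:=\frac1N\sum_i\gamma_i$. If
$$
\delta<\frac1{\hat\gamma},\qquad 64\kappa\ell\le\beta<\frac1{\alpha+\hat\gamma},
$$
then $(x^k,\lambda^k)$ converges to a zero $(x^*,\lambda^*)$ of $\mathcal T_{\rm a}$. Without coupling constraints, the choice $\beta=64\kappa\ell$ and $\gamma_i=\alpha=1/(4\beta)$ gives
$$
|x^k-x^*|\le CD\,e^{-ck/\kappa^2}.\qquad\square
$$

The upper bounds on $\delta$ and $\beta$ are those of [1]. The only new requirement is the lower bound on $\beta$.

### B. Merely monotone games

Set $\gamma:=1/(24\ell)$ and $\delta:=1/(4\gamma a^2)$. Given a center $(\bar x,\bar\lambda)$, let $\mathcal P(\sigma)$ collect the proximal responses
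$$
\mathcal P_i(\sigma):=\operatorname*{argmin}_{z\in\Omega_i}\ f_i(z,\sigma)+\bar\lambda^\top A_iz+\tfrac1{2\gamma}\|z-\bar x_i\|^2 .
$$
Let $y$ be the unique equilibrium of the regularized game, that is,
$$
0\in F_{\rm a}(y)+\mathrm N_\Omega(y)+\mathcal A^*\bar\lambda+\tfrac1\gamma(y-\bar x).\tag{4}
$$

**Lemma 1.** For all $\sigma\in\Sigma$, $\ |\mathcal P(\sigma)-y|\le\frac12\|\sigma-My\|$. □

Thus, broadcasting the last observed average solves the nonsmooth game (4) at one bit of accuracy per round. We combine this with the preconditioned proximal-point step [9], [13] and an inexact Halpern iteration, used for Lipschitz operators in [14].

> **Algorithm 2: Anchored proximal responses**
>
> **Initialization:** $\bar x^0\in\Omega$, $\bar\lambda^0=0$.
>
> **For** $j=0,1,\dots$, with center $(\bar x^j,\bar\lambda^j)$:
>
> 1. Starting from $x=\bar x^j$, perform $\lceil3\log_2(j+2)\rceil$ rounds $x\leftarrow\mathcal P(Mx)$. Call the result $x^j$.
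> 2. Set $\lambda^j=\big[\bar\lambda^j+\delta\,(2q(x^j)-q(\bar x^j))\big]_+$.
> 3. Set $(\bar x^{j+1},\bar\lambda^{j+1})=\frac1{j+2}(\bar x^0,\bar\lambda^0)+\frac{j+1}{j+2}(x^j,\lambda^j)$.

**Theorem 3.** The sequence $(x^j)$ converges to a v-GAE. For any zero $(x^*,\lambda^*)$ of $\mathcal T_{\rm a}$, and with $R:=D+\rho+a\|\lambda^*\|/\ell$,
$$
\operatorname{gap}(x^j)\le\frac{C\ell R^2}{j+1},\qquad\big\|[q(x^j)]_+\big\|\le\frac{CaR}{j+1}.
$$
The point $x^j$ is available after $O\big((j+1)\log(j+2)\big)$ communication rounds. □

For instance, if $\rho=D$ and there are no coupling constraints, a gap $\varepsilon$ is reached in $O\big(\frac{LD}\varepsilon\log\frac{LD}\varepsilon\big)$ rounds.

**Remark 2** (Optimality). Take $f_i(z,\sigma)=z^\top S(\sigma-\sigma^*)$ on unit balls, with $S$ skew-symmetric, $\|S\|\le1$ and $\|\sigma^*\|\le\frac12$. Then $\operatorname{gap}(x)\ge\frac12\|S(Mx-\sigma^*)\|$. If the agents use their costs only at the broadcast forecast, a round reveals one product with $S$. In dimension at least $Ck$, every deterministic method using $k$ products with a matrix and its transpose leaves a residual at least $c/k$ on some normalized linear system [15]. Applying this to skew-symmetric dilations shows that such schemes need $\Omega(1/\varepsilon)$ rounds. □

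### C. Large populations and optimal responses

We now remove the proximal term. In this subsection we use a stronger hypothesis, which still requires no differentiability.

**Assumption 4.** The costs are real-valued on $\mathbb R^n\times\mathbb R^n$ and $\eta$-strongly convex in their first argument, with $\eta>0$. The mapping $F_{\rm a}$ is $\eta$-strongly monotone on $\mathbb R^{nN}$. □

**Proposition 1.** Let Assumption 4 hold and $N\ge14\kappa$. For any two points of $\Omega\times M\Omega$, and any values of $F_{\rm e}$ at these points, the increments satisfy
$$
\langle\Delta g,\Delta x\rangle\ge\frac\eta4|\Delta x|^2-48\kappa\ell\,\|\Delta\sigma-M\Delta x\|^2.\tag{5}
$$
□

Hence, on this set, a quadratic penalty on the forecast error restores extended monotonicity. This is elicitable monotonicity in the sense of [16].

Consider the mean-field iteration of [10], with a multiplier for the coupling constraints. From $\sigma^0\in M\Omega$ and $\lambda^0\ge0$,
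$$
\begin{aligned}
z_i^k&=\operatorname*{argmin}_{z\in\Omega_i}\ f_i(z,\sigma^k)+(\lambda^k)^\top A_iz,\\
\sigma^{k+1}&=(1-\alpha)\sigma^k+\alpha Mz^k,\qquad\lambda^{k+1}=[\lambda^k+\delta q(z^k)]_+ .
\end{aligned}\tag{6}
$$

**Theorem 4.** Let Assumption 4 hold and $N\ge14\kappa$. If
$$
0<\alpha\le\frac1{160\kappa^2},\qquad0<\delta\le\frac{\alpha^2\eta}{5120\,\kappa^2a^2},
$$
then $z^k$ converges to the v-GAE $x^*$, and $\sum_k|z^k-x^*|^2<\infty$. □

**Proposition 2.** For every $N\ge3$, there is a game with identical agents, $n=2$ and no coupling constraints that satisfies Assumptions 1–4 with $\kappa\le CN$ and has the following property. Its v-GAE is the origin, but for every $\alpha\in(0,c]$, iteration (6) with $\|\sigma^0\|\ge1$ has $\|\sigma^k\|\ge1$ for all $k$. □

## V. Illustrative games

In this section, $n=1$ and $\Omega_i=[-1,1]$.

### A. A monotone game with nonsmooth coupling

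Let $f_i(z,\sigma)=z^2+\sqrt{z^2+\sigma^4}$. At $z=0$, the subdifferential is $[-1,1]$ if $\sigma=0$, and $\{0\}$ otherwise. It thus depends discontinuously on the aggregate, and does so at the equilibrium. The mixed difference over $\{0,t^2\}\times\{t,t+t^2\}$ has order $t^3$, so it is not bounded by the squared increments, of order $t^4$.

To check monotonicity, set $r=\sqrt{z^2+(\sigma^2+\epsilon)^2}$ with $\epsilon>0$. Then $r_{z\sigma}^2/r_{zz}=4z^2\sigma^2/r^3\le4$. Integration along a segment gives $\Delta r_z\,\Delta z\ge-(\Delta\sigma)^2$. This inequality passes to the limit $\epsilon\to0$, because subdifferentials of locally uniformly convergent convex functions converge graphically. Hence $F_{\rm a}$ is $1$-strongly monotone for every $N$, and Theorems 1–3 apply when $N\ge3$.

### B. Two agents do not suffice

Let $N=2$, $\rho=1$ and $f_i(z,\sigma)=\frac14z^2+\sqrt{(z-\sigma)^2+\epsilon^2}$. Then $F_{\rm a}$ is the Euclidean gradient of
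$$
\tfrac14\|x\|^2+2\sqrt{(x_1-x_2)^2/4+\epsilon^2}.
$$
So $\eta=\frac12$ and $L=2$ for all $\epsilon>0$. At the points $(0,0)$ and $(\epsilon\mathbf 1,2\epsilon)$, inequality (1) would read $\epsilon^2/2-\epsilon/\sqrt2\ge-5\ell\epsilon^2$. No constant $\ell$ works for all $\epsilon$.

The rate is lost as well. Start Algorithm 2 at $(1,1)$. While the centers are at least $1-\gamma/4$, the local objective has derivative at most $\frac12+\frac14-\frac2{\sqrt5}<0$ at $z=\sigma-2\epsilon$. Every response is then at least $\sigma-2\epsilon$. Moving by $\gamma/4$ therefore takes at least $\gamma/(8\epsilon)$ rounds.

### C. Continuous costs do not suffice

The game with $f_i(z,\sigma)=z\operatorname{sign}(\sigma)\sqrt{|\sigma|}$ is monotone for every $N$. At $(0,0)$ and $(-\epsilon\mathbf 1,\epsilon)$, the left-hand side of (1) is $-\epsilon^{3/2}$. Thus Lipschitz continuity cannot be weakened to continuity.

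## VI. Conclusion and outlook

With at least three agents, a monotone aggregative game with Lipschitz costs is regular enough for proximal responses with fixed step size. The possible price of nonsmoothness in the round complexity is a logarithmic factor. In large, globally strongly monotone games, the local step size can even be infinite.

Two questions remain. First, Algorithm 2 has an inner loop, of logarithmic and predetermined length. We do not know whether Algorithm 1 converges under Assumptions 1–3 with $\eta=0$. Second, our argument concerns aggregative equilibria. The Nash pseudo-subdifferential also contains derivatives with respect to the aggregate, which our averaging does not control.

## Appendix

### Proof of Theorem 1

Write $\Delta x=x'-x$, $\Delta\sigma=\sigma'-\sigma$ and $\theta=|\Delta x|+\|\Delta\sigma\|$.

*(1) Reduction to small increments.* The admissible pairs $(x,\sigma)$ form a convex set. Divide the segment between the two given pairs into $p$ equal parts, and choose a value of $F_{\rm e}$ at each division point. Summing (1) over the parts and multiplying by $p$ gives (1) for the whole segment. Hence we may assume $\theta\le\rho/10$.

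*(2) Two families of profiles.* Partition the agents into groups $I,J,K$ whose sizes $N_I,N_J,N_K$ differ by at most one. Since $N\ge3$, each size is at least $N/5$, and any two have ratio at most $2$. Define
$$
w:=\frac1{N_J}\Big(N\Delta\sigma-\sum_{i\in I}\Delta x_i\Big).
$$
Then $\frac{N_J}N\|w\|\le\theta$, so $\|w\|\le5\theta\le\rho/2$. Choose a unit vector $u$ with $w=\|w\|u$. For $|t|\le\rho/4$, define profiles $z(t)$ and $z'(t)$ by
$$
\begin{array}{lll}
z_i=x_i, & z_i'=x_i', & i\in I,\\
z_j=x_j+tu, & z_j'=z_j+w, & j\in J,\\
z_k=x_k+\frac1{N_K}\big(N(\sigma-Mx)-N_J\,tu\big),\quad & z_k'=z_k, & k\in K.
\end{array}
$$
By construction, $Mz(t)=\sigma$ and $Mz'(t)=\sigma'$ for every $t$. The agents in $J$ are displaced by at most $3\rho/4$, and those in $K$ by at most $5\rho/12+\rho/2$. So both profiles lie in $\Omega^\rho$.

*(3) Averaging.* For $j\in J$, consider the convex functions
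$$
\phi_j(t):=f_j(x_j+tu,\sigma),\qquad\psi_j(t):=f_j(x_j+tu+w,\sigma').
$$
For almost every $t$ they are all differentiable. At such $t$, each derivative equals the inner product of $u$ with any corresponding subgradient of $f_j$.

Apply monotonicity of $F_{\rm a}$ to $z(t)$ and $z'(t)$, using $g_i$ and $g_i'$ for $i\in I$. The group $K$ contributes nothing, so
$$
\sum_{i\in I}(g_i'-g_i)^\top\Delta x_i+\|w\|\sum_{j\in J}\frac{d}{dt}(\psi_j-\phi_j)(t)\ge0 .
$$
The first sum does not depend on $t$. By Assumption 2,
$$
|\psi_j(t)-\phi_j(t)|\le L(\|w\|+\|\Delta\sigma\|)\le6L\theta .
$$
Hence the mean of $\frac d{dt}(\psi_j-\phi_j)$ over $[-\rho/4,\rho/4]$ is at most $24L\theta/\rho$. Averaging over $t$ gives
$$
\frac1N\sum_{i\in I}(g_i'-g_i)^\top\Delta x_i\ge-\frac{N_J}N\|w\|\,\frac{24L\theta}\rho\ge-\frac{24L}\rho\theta^2 .
$$
Let each of the three groups play the role of $I$, and add the resulting inequalities. Since $\theta^2\le2(|\Delta x|^2+\|\Delta\sigma\|^2)$, we obtain (1). ∎

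### Proof of Corollary 1

Let $e=\sigma-Mx$. By continuity in $t$, it suffices to consider $t<1$.

Suppose that $\|e\|\le\rho/12$. Set $x_t=x+t(y-x)$ and choose $g_t\in F_{\rm a}(x_t)$. Monotonicity gives
$$
\langle g_t-h,x-y\rangle\ge(1-t)\eta|x-y|^2.
$$
Since $\|\sigma-Mx_t\|^2\le2\|e\|^2+2t^2|x-y|^2$, Theorem 1 gives
$$
t\,\langle g-g_t,x-y\rangle\ge-\ell\big(3t^2|x-y|^2+2\|e\|^2\big).
$$
Divide by $t$, add, and use $\eta\le\ell$. This proves (2).

Suppose instead that $\|e\|>\rho/12$, and choose $g_0\in F_{\rm a}(x)$. Then $|g-g_0|\le2L\le\ell\|e\|$, so
$$
\langle g-h,x-y\rangle\ge\eta|x-y|^2-\ell\|e\|\,|x-y|.
$$
Young's inequality gives (2). Finally, (3) is the case $t=1/(8\kappa)$. ∎

### Proof of Theorem 2

We write the iteration in proximal-point form, as in [13], and then use (3) in place of monotonicity. The second step follows the restricted-monotonicity arguments of [4]–[6].

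*(1) Proximal-point form.* Set $s^k=\sigma^k+\alpha\mu^k$ and $e^k=s^k-Mx^k$. Then
$$
s^{k+1}=\sigma^k=s^k-\alpha\mu^k,\qquad\mu^{k+1}=\mu^k+\beta(2e^{k+1}-e^k).
$$
For $\omega=(x,s,\mu,\lambda)$, define
$$
\mathcal T(\omega):=\begin{bmatrix}F_{\rm e}(x,s)+\mathrm N_\Omega(x)+\operatorname{col}(A_i^\top\lambda-\mu)\\ \mu\\ Mx-s\\ \mathrm N_{\mathbb R^m_{\ge0}}(\lambda)-q(x)\end{bmatrix},
$$
$$
P\omega:=\begin{bmatrix}\operatorname{col}\big(\gamma_i^{-1}(I+A_i^\top A_i)x_i+\mu-A_i^\top\lambda\big)\\ s/\alpha-\mu\\ \mu/\beta-s+Mx\\ \lambda/\delta-\mathcal Ax\end{bmatrix}.
$$
With $\Delta=\omega^{k+1}-\omega^k$, the four updates are the four rows of $-P\Delta\in\mathcal T(\omega^{k+1})$. The zeros of $\mathcal T$ are the points $\omega^*=(x^*,Mx^*,0,\lambda^*)$, where $(x^*,\lambda^*)$ is a zero of $\mathcal T_{\rm a}$.

The operator $P$ is self-adjoint. It is positive definite, because
$$
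\begin{aligned}
\|\omega\|_P^2={}&\frac1N\sum_i\frac{\|x_i+\gamma_i\mu\|^2+\|A_ix_i-\gamma_i\lambda\|^2}{\gamma_i}+\frac{\|s-\alpha\mu\|^2}\alpha\\
&+\Big(\frac1\beta-\alpha-\hat\gamma\Big)\|\mu\|^2+\Big(\frac1\delta-\hat\gamma\Big)\|\lambda\|^2 .
\end{aligned}
$$
The third row of $P\Delta$ is $e^{k+1}$, and the third diagonal block of $P$ is $I/\beta$. The Cauchy–Schwarz inequality therefore gives $\beta\|e^{k+1}\|^2\le\|\Delta\|_P^2$.

*(2) Convergence.* The linear part of $\mathcal T$ is skew-adjoint, and the normal cones are monotone. Projecting a forecast onto $\Sigma$ does not increase its error. Hence (3) yields
$$
\langle-P\Delta,\omega^{k+1}-\omega^*\rangle\ge\frac\eta2|x^{k+1}-x^*|^2-16\kappa\ell\|e^{k+1}\|^2 .
$$
Since $\beta\ge64\kappa\ell$, expanding the square gives
$$
\|\omega^{k+1}-\omega^*\|_P^2\le\|\omega^k-\omega^*\|_P^2-\tfrac12\|\Delta\|_P^2-\eta|x^{k+1}-x^*|^2.\tag{7}
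$$
Thus $(\omega^k)$ is bounded and $\Delta\to0$. The graph of $\mathcal T$ is closed, so every cluster point is a zero. Applying (7) to one cluster point shows that the whole sequence converges to it.

*(3) Linear rate.* Under the stated choice of parameters, $\alpha\|\omega\|_P^2$ is equivalent to $|x|^2+\|s\|^2+\|\alpha\mu\|^2$ up to absolute constants. Moreover,
$$
s^{k+1}-Mx^*=e^{k+1}+M(x^{k+1}-x^*),
$$
$$
\alpha\mu^{k+1}=\alpha(\mu^{k+1}-\mu^k)-(s^{k+1}-s^k).
$$
Therefore
$$
\|\omega^{k+1}-\omega^*\|_P^2\le C\big(\|\Delta\|_P^2+\alpha^{-1}|x^{k+1}-x^*|^2\big).
$$
As $\alpha^{-1}=256\kappa^2\eta$, inequality (7) gives
$$
(1+c/\kappa^2)\,\|\omega^{k+1}-\omega^*\|_P^2\le\|\omega^k-\omega^*\|_P^2 .
$$
The claim follows from $\alpha\|\omega^0-\omega^*\|_P^2\le2D^2$. ∎

### Proof of Lemma 1

Let $x=\mathcal P(\sigma)$. Its optimality condition and (4) provide $g\in F_{\rm e}(x,\sigma)$ and $h\in F_{\rm a}(y)$ with
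$$
\langle g-h,x-y\rangle\le-24\ell|x-y|^2.
$$
We have $\|\sigma-Mx\|^2\le2\|\sigma-My\|^2+2|x-y|^2$. So (2), with $t=1$, gives
$$
\langle g-h,x-y\rangle\ge-8\ell|x-y|^2-4\ell\|\sigma-My\|^2 .
$$
Hence $16|x-y|^2\le4\|\sigma-My\|^2$. ∎

### Proof of Theorem 3

We use the following known result. Let $T$ be a nonexpansive self-map of a Hilbert space with a fixed point $\omega^*$, and let
$$
\tilde\omega^{j+1}=\tfrac1{j+2}\tilde\omega^0+\tfrac{j+1}{j+2}T\tilde\omega^j .
$$
Then $\tilde\omega^j$ converges to a fixed point [17], and $\|\tilde\omega^j-T\tilde\omega^j\|\le2\|\tilde\omega^0-\omega^*\|/(j+1)$ [18].

*(1) The exact iteration.* Define
$$
Q(x,\lambda):=(x-\gamma\mathcal A^*\lambda,\ 4\gamma^2a^2\lambda-\gamma\mathcal Ax).
$$
Its quadratic form lies between $\frac12$ and $\frac32$ times $|x|^2+4\gamma^2a^2\|\lambda\|^2$. For $\omega=(\bar x,\bar\lambda)$, let $T\omega:=(y,\nu)$, where $y$ solves (4) and $\nu=[\bar\lambda+\delta(2q(y)-q(\bar x))]_+$. Then
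$$
Q(\omega-T\omega)\in\gamma\,\mathcal T_{\rm a}(T\omega).\tag{8}
$$
Since $\mathcal T_{\rm a}$ is monotone, $T$ is nonexpansive in $\|\cdot\|_Q$. Its fixed points are the zeros of $\mathcal T_{\rm a}$.

*(2) The errors.* Write $\omega^j=(\bar x^j,\bar\lambda^j)$ and $T\omega^j=(y^j,\nu^j)$. Since $\bar x^j\in\Omega$, Lemma 1 gives
$$
|x^j-y^j|\le\frac D{(j+2)^3},\qquad\|(x^j,\lambda^j)-T\omega^j\|_Q\le\frac{CD}{(j+2)^3}.
$$
Take $\tilde\omega^0=\omega^0$ and set $d_j=\|\omega^j-\tilde\omega^j\|_Q$. Then
$$
(j+2)d_{j+1}\le(j+1)d_j+CD/(j+2)^2,
$$
so $d_j\le CD/(j+1)$. Consequently, $\omega^j$ and $(x^j,\lambda^j)$ converge to a zero of $\mathcal T_{\rm a}$. Since $\|\omega^0-\omega^*\|_Q\le CR$, we also have
$$
\|\omega^j-T\omega^j\|_Q\le\frac{CR}{j+1},\qquad\|\nu^j\|\le\frac{C\ell R}a .
$$

*(3) The estimates.* By (8), there is $(r,r')\in\mathcal T_{\rm a}(y^j,\nu^j)$ with
$$
|r|\le\frac{C\ell R}{j+1},\qquad\|r'\|\le\frac{CaR}{j+1}.
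$$
The second component says that $q(y^j)+r'\le0$ and $(\nu^j)^\top(q(y^j)+r')=0$. Thus $\|[q(y^j)]_+\|\le\|r'\|$. For $z\in\mathcal X$, the first component gives
$$
\begin{aligned}
\varphi(y^j,My^j)-\varphi(z,My^j)&\le\langle r,y^j-z\rangle+(\nu^j)^\top\big(q(z)-q(y^j)\big)\\
&\le D|r|+\|\nu^j\|\,\|r'\| .
\end{aligned}
$$
This proves both estimates at $y^j$. They transfer to $x^j$, because $q$ is $a$-Lipschitz, the gap is $3L$-Lipschitz, and $3LD\le\ell R^2$. ∎

### Proof of Proposition 1

In the proof of Theorem 1, the bound on the forecast error served only to keep the forecasts in $\Sigma$ and the group $K$ in the region of monotonicity. Under Assumption 4, inequality (1) therefore holds on all of $\Omega\times\Sigma$.

Let the two points be $(x,\sigma)$ and $(x',\sigma')$, with values $g$ and $g'$. By subdividing the segment, we may assume $|\Delta x|<\rho$.

Fix an agent $l$, and let $v$ be $\Delta x$ with block $l$ set to zero. Put $t=1/(8\kappa)$, and choose a value $g_t$ of $F_{\rm e}$ at the intermediate point
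$$
\big(x+(1-t)v,\ \sigma+(1-t)Mv\big)\in\Omega\times\Sigma .
$$
At this point and at $(x,\sigma)$, move agent $l$ to $x_l+N(\sigma-Mx)$. Both forecasts then equal the true averages. Since $v_l=0$, strong monotonicity gives
$$
\langle g_t-g,v\rangle\ge(1-t)\eta|v|^2 .
$$
Next, apply (1) to the intermediate point and $(x+v,\sigma')$. The block $l$ again plays no role, and we get
$$
t\langle g'-g_t,v\rangle\ge-\ell\big(3t^2|v|^2+2\|\Delta\sigma-Mv\|^2\big).
$$
Together, these inequalities give
$$
\langle\Delta g,v\rangle\ge\frac\eta2|v|^2-16\kappa\ell\,\Big\|\Delta\sigma-M\Delta x+\frac{\Delta x_l}N\Big\|^2 .
$$
Sum over $l$, divide by $N-1$, and use $2N/(N-1)\le3$:
$$
\langle\Delta g,\Delta x\rangle\ge\Big(\frac\eta2-\frac{48\kappa^2\eta}{N^2}\Big)|\Delta x|^2-48\kappa\ell\|\Delta\sigma-M\Delta x\|^2 .
$$
For $N\ge14\kappa$, this implies (5). ∎

### Proof of Theorem 4

We use a gap function as Lyapunov function, in the spirit of [19]. To avoid derivatives, we compare the costs along two parallel segments.

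Choose $x^0\in\Omega$ with $Mx^0=\sigma^0$. Define
$$
d^k=z^k-x^k,\qquad x^{k+1}=x^k+\alpha d^k,\qquad\tau_k=\|\lambda^k-\lambda^{k-1}\|.
$$
Then $x^k\in\Omega$ and $Mx^k=\sigma^k$.

*(1) The optimal response is Lipschitz.* Let $z,z'$ be the responses to $\sigma,\sigma'$ for the same multiplier. Their optimality conditions provide subgradients with $\langle g'-g,z'-z\rangle\le0$. Insert the point $(z'+t(z-z'),\sigma)$. Strong convexity on one side and (1) on the other give
$$
0\ge(\eta-2t\ell)|z'-z|^2-\frac\ell t\|\sigma'-\sigma\|^2 .
$$
With $t=1/(4\kappa)$, we obtain $|z'-z|\le3\kappa\|\sigma'-\sigma\|$. By strong convexity, the response is also $(a/\eta)$-Lipschitz in the multiplier. Hence
$$
|d^k-d^{k-1}|\le4\kappa\alpha|d^{k-1}|+\frac a\eta\tau_k.\tag{9}
$$

*(2) Primal estimate.* Let $\Psi_k(z)=\varphi(z,\sigma^k)+(\lambda^k)^\top q(z)$ and
$$
W_k:=\Psi_k(x^{k+1})-\min_\Omega\Psi_k\ge0 .
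$$
Then
$$
\begin{aligned}
W_k&=\Psi_k(x^k+\alpha d^k)-\Psi_k(x^k+d^k),\\
W_{k-1}&\ge\Psi_{k-1}(x^k)-\Psi_{k-1}(x^k+(1-\alpha)d^k).
\end{aligned}
$$
Write both right-hand sides as integrals of subgradients over $s\in[0,1-\alpha]$. For each $s$, apply (5) to $(x^k+sd^k,\sigma^{k-1})$ and $(x^k+(s+\alpha)d^k,\sigma^k)$. The increments are $\alpha d^k$ and $\alpha Md^{k-1}$, so
$$
\frac{W_{k-1}-W_k}{1-\alpha}\ge\frac{\alpha\eta}4|d^k|^2-48\kappa\ell\alpha|d^k-d^{k-1}|^2-a\tau_k|d^k| .
$$
By (9), Young's inequality and the bound on $\alpha$, the right-hand side is at least
$$
\frac{3\alpha\eta}{16}|d^k|^2-\frac{\alpha\eta}{16}|d^{k-1}|^2-\frac{5a^2}{\alpha\eta}\tau_k^2 .
$$
Summing, we find a constant $B$, independent of the horizon $H$, such that
$$
\sum_{k=0}^H|d^k|^2\le B+\frac{40a^2}{\alpha^2\eta^2}\sum_{k=1}^H\tau_k^2.\tag{10}
$$

*(3) Dual estimate.* We have $\sigma^k-Mz^k=-Md^k$. The optimality conditions and (3) therefore give
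$$
(\lambda^k-\lambda^*)^\top\mathcal A(z^k-x^*)\le-\frac\eta2|z^k-x^*|^2+16\kappa\ell|d^k|^2 .
$$
Let $V_k=\|\lambda^k-\lambda^*\|^2/(2\delta)$. Since $\lambda^*=[\lambda^*+\delta q(x^*)]_+$, firm nonexpansiveness of the projection yields
$$
\begin{aligned}
V_{k+1}&\le V_k-\frac{\tau_{k+1}^2}{2\delta}+(\lambda^{k+1}-\lambda^*)^\top\mathcal A(z^k-x^*)\\
&\le V_k-\frac{\tau_{k+1}^2}{4\delta}-\Big(\frac\eta2-\delta a^2\Big)|z^k-x^*|^2+16\kappa\ell|d^k|^2 .
\end{aligned}
$$
Sum over $k$ and insert (10). The bound on $\delta$ ensures that $640\kappa^2a^2/(\alpha^2\eta)\le1/(8\delta)$ and $\delta a^2\le\eta/4$. Hence $\sum_k|z^k-x^*|^2<\infty$. ∎

### Proof of Proposition 2

*(1) The game.* Let $\Omega_i$ and $\Sigma$ be the discs of radius $2$ and $3$ centered at the origin, and let $\rho=1$. We use the following objects:

- $J$ is the rotation by $\pi/2$.
- $\chi$ is a smooth cutoff, equal to $1$ on the disc of radius $4$ and to $0$ outside the disc of radius $5$.
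- $b$ is smooth and nondecreasing, with $b(s)=s$ on $[0,1]$, and constant on $[2,\infty)$.
- $\psi(\sigma)=[\|\sigma\|^2-9]_+^3$.

For parameters $0<\epsilon\le c_0\le1$, and with $u=z-\sigma$, every agent has the cost
$$
\begin{aligned}
f(z,\sigma)&=\tfrac12\|u\|^2+\Phi(\sigma)^\top u+\vartheta(u,\sigma),\\
\Phi(\sigma)&=-\epsilon J\sigma+\epsilon^2\sigma+\nabla\psi(\sigma),\\
\vartheta(u,\sigma)&=\chi(\sigma)\,\sigma^\top u\,\big[c_0\,b(\|u\|^2)-(1+c_0)\,\epsilon\,\chi(u)\,(J\sigma)^\top u\big].
\end{aligned}
$$
Let $\Theta=\nabla_u\vartheta$, with partial Jacobians $\Theta_u$ and $\Theta_\sigma$, and let $t(u)=\min\{\|u\|,1\}$. We have $\Theta(0,\sigma)=0$. The first and second derivatives of $\Theta$ are uniformly bounded by a multiple of $c_0$. Hence, for an absolute constant $C_0\ge1$,
$$
\|\Theta_u\|\le C_0c_0,\qquad\|\Theta_u(u,\sigma)-\Theta_u(0,\sigma)\|+\|\Theta_\sigma(u,\sigma)\|\le C_0c_0\,t(u).
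$$
For $\|\sigma\|\le4$, the first term of $\vartheta$ contributes $c_0(bI+2b'uu^\top)$ to $\Theta_\sigma$. Therefore
$$
\xi^\top\Theta_\sigma(u,\sigma)\xi\ge c_0\,t(u)^2\|\xi\|^2+\Lambda(u),\tag{11}
$$
where $\Lambda(u)$ is the contribution of the second term. For fixed $\sigma$ and $\xi$, it is linear on $\|u\|\le4$. After enlarging $C_0$, it satisfies $|\Lambda(u)|\le C_0\epsilon\,t(u)\|\xi\|^2$ everywhere. We fix
$$
c_0=\frac1{4C_0^2},\qquad\epsilon=\frac{c_0}{2C_0\sqrt N}.
$$
In particular, $f(\cdot,\sigma)$ is $\frac34$-strongly convex.

*(2) Strong monotonicity.* At a profile $x$, set $\sigma=Mx$ and $u_i=x_i-\sigma$. Decompose a direction $v$ as $v_i=\xi+w_i$ with $\xi=Mv$. The $u_i$ and the $w_i$ both have mean zero. The Jacobian of $F_{\rm a}$ has quadratic form
$$
\frac1N\sum_i(\xi+w_i)^\top\big(w_i+\Phi'(\sigma)\xi+\Theta_u(u_i,\sigma)w_i+\Theta_\sigma(u_i,\sigma)\xi\big).
$$
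In the terms $\xi^\top\Theta_uw_i$, we may subtract $\Theta_u(0,\sigma)$, since the $w_i$ have mean zero. By Young's inequality, the form is at least
$$
\tfrac12|w|^2+\epsilon^2\|\xi\|^2+\xi^\top\nabla^2\psi(\sigma)\xi+E,
$$
where
$$
E:=\frac1N\sum_i\Big[\xi^\top\Theta_\sigma(u_i,\sigma)\xi-\frac{c_0}4t(u_i)^2\|\xi\|^2\Big].
$$
The function $\psi$ is convex, and there are three cases.

- If $\|\sigma\|\ge4$, then $\nabla^2\psi\succeq I$ and $E\ge-\|\xi\|^2$.
- If $\|\sigma\|\le4$ and all $\|u_i\|\le4$, then the $\Lambda(u_i)$ sum to zero. So $E\ge0$ by (11).
- If $\|\sigma\|\le4$ and some $\|u_i\|>4$, then the root mean square $\bar t$ of the $t(u_i)$ is at least $N^{-1/2}$. So $E\ge(\frac{c_0}2\bar t^{\,2}-C_0\epsilon\bar t\,)\|\xi\|^2\ge0$.

Thus $F_{\rm a}$ is $\epsilon^2$-strongly monotone on $\mathbb R^{2N}$. Since $L\le C$, we obtain $\kappa\le CN$. The v-GAE is the origin, because $F_{\rm a}(0)=\{0\}$.

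*(3) The dynamics.* Let $\|\sigma\|=1$ and $u=\epsilon J\sigma$. Then $\sigma^\top u=0$, and
$$
\Theta(u,\sigma)=c_0\epsilon^2\sigma-(1+c_0)\epsilon^2\sigma=-\epsilon^2\sigma .
$$
Hence $\nabla_zf=u+\Phi+\Theta=0$, and the optimal response is $Z(\sigma)=\sigma+\epsilon J\sigma$.

On $M\Omega$, the map $Z$ is $C$-Lipschitz, by $\frac34$-strong convexity and the bounds on the derivatives above. If $\|\sigma\|=1+r$ with $r\ge0$, and $\hat\sigma=\sigma/\|\sigma\|$, then
$$
\hat\sigma^\top\big((1-\alpha)\sigma+\alpha Z(\sigma)\big)\ge(1-\alpha)(1+r)+\alpha(1-Cr)\ge1
$$
whenever $\alpha\le1/(1+C)$. So iteration (6) never enters the open unit disc. ∎
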